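\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=.9in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{\Large\bf DIMENSION-FREE NORMAL APPROXIMATION OF\\ FISHER-TRANSFORMED CORRELATIONS FROM INCOMPLETE DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
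Fisher-transformed sample correlations computed from incomplete data are known to be jointly asymptotically normal when the number of variables $p$ and the observation pattern are fixed. In applications, correlations often far outnumber samples, and the statistics of interest combine all of them. We prove a finite-sample normal approximation that holds uniformly over all linear combinations and all observation patterns. For Gaussian data, after a deterministic recentering, the error is of order $\kappa/\sqrt m$, where $\kappa$ is the condition number of the correlation matrix $C$ and $m$ is the smallest joint sample size. Here $p$ may be exponential in $m$, and both the rate and the range of $p$ are optimal. For bounded $\kappa$, the recentering can be omitted if and only if $\sum C_{ij}^2/n_{ij}\to0$, where the $n_{ij}$ are the joint sample sizes. For Gaussian copula data with skewed marginals, the approximation holds for $p=o(m^4)$, and the exponent 4 is sharp. The underlying theorem needs only four moments and contains the fixed-dimensional result.
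\end{abstract}

\noindent{\small{\sc Keywords:} Berry--Esseen bound, bias correction, Fisher transformation, high dimension, missing data.}

\section{Introduction}

Weighted sums of sample correlations arise whenever a correlation matrix is averaged, contrasted, or regressed on other quantities. Examples are the mean connectivity between two groups of neurons and the slope of neuronal correlation against distance. For complete data, the joint asymptotic normality of sample correlations is classical \cite{neudecker}. Steneman and Vinci \cite[Theorem 3.1]{sv} extended it to Fisher-transformed correlations computed from several data sets, each covering only some of the variables. They used this result to model the regression errors in their covariance completion method, AuxCov.

Their theorem fixes the number of variables $p$ and the observed subsets, requires proportional sample sizes, and gives no rate. Their application, on the other hand, has 725 neurons, hence up to 262{,}450 correlations, and 5000 samples. Ordinary linearization does not reach this regime. If $m$ is the smallest joint sample size, adding up the linearization errors of the individual entries gives a bound of order $p/\sqrt m$ on the relative error of a weighted sum.

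We show that $p$ can be replaced by a measure of the dependence among the variables. For Gaussian data with condition number $\kappa$, every linear combination is normal up to an error of order $\kappa/\sqrt m$, with exactly the variance given in \cite{sv}. This holds for every observation pattern, as long as $\log p$ is at most a small multiple of $m$. The centering used in \cite{sv} can fail much earlier. We characterize when it is valid and give an explicit correction. We also prove a matching lower bound for the rate, and show that skewness lowers the critical dimension from exponential in $m$ to $m^4$.

The closest quantitative results are the Berry--Esseen bounds for the delta method of Pinelis and Molzon \cite{pm}, which give the rate $n^{-1/2}$ for a single correlation, and Koltchinskii's normal approximations for smooth functionals of a covariance matrix \cite{kolt1,kolt2}. The latter use complete data and require the dimension, or the effective rank, to be $o(n)$. Larger dimensions have been treated for particular statistics. These include unweighted sums of correlations or their squares in tests of independence \cite{schott,pesaran}, and spectral statistics with complete \cite{gao} or missing \cite{li} data. Approximations over rectangles \cite{cckk} allow very large $p$, but control maxima rather than dense combinations. Approximating a whole Wishart matrix in total variation requires $p^3=o(n)$ \cite{bder}; see \cite{bbh} for subsets of its entries. To our knowledge, a bound uniform over all linear combinations with $p\gg n$ is new even for complete data.

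Our proofs use the bound of Shao and Zhang \cite{sz} for nonlinear statistics, which builds on \cite{cs}, and an inequality of Guo and Zhang \cite{gz} for sums of functions of single Gaussian variables. The main new step is a variance inequality for sums of functions of \emph{pairs} of variables. Its passage from one sample to $n$ samples is modelled on the tensorization of maximal correlation \cite{wits,bg}.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the assumptions, the approximation theorems, and the lower bounds, and Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app:aux} collects auxiliary results, and Appendix~\ref{app:proofs} proves the statements of Section~\ref{sec:main}.

\section{Problem statement}\label{sec:problem}

Consider $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of a random vector $X\in\R^p$ with positive definite correlation matrix $C$. Write $Z_i=(X_i-\E X_i)/\var(X_i)^{1/2}$. Sample $r$ reveals the coordinates in an arbitrary nonrandom set $V^{(r)}$. Put $\cN_{ij}=\{r:i,j\in V^{(r)}\}$ and $n_{ij}=|\cN_{ij}|$, and let $\langle\cdot\rangle_{ij}$ denote the average over $r\in\cN_{ij}$. The estimators studied in \cite{sv} are
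\begin{equation}
\hat\Sigma_{ij}=\big\langle (X_i-\langle X_i\rangle_{ii})(X_j-\langle X_j\rangle_{jj})\big\rangle_{ij},\qquad
\hat C_{ij}=\hat\Sigma_{ij}(\hat\Sigma_{ii}\hat\Sigma_{jj})^{-1/2}.
\end{equation}

Let $U$ be any nonempty set of pairs $i<j$ with $n_{ij}\ge1$. It may contain all such pairs, as in \cite{sv}, or omit the rarely observed ones. We write $j\sim i$ if $(i,j)$ or $(j,i)$ is in $U$, and extend vectors indexed by $U$ symmetrically. Define
\begin{equation}
m=\min_U n_{ij},\qquad d=\max_i|\{j:j\sim i\}|<p,\qquad D={\rm diag}(n_{ij})_{(i,j)\in U}.
\end{equation}
With the Fisher transformation $g=\tanh^{-1}$, the error vector is $\Delta=g(\hat C_U)-g(C_U)$. Entries that are undefined are set to zero. The linearization of $\Delta$ is
\begin{equation}\label{eq:L}
L_{ij}=\frac{1}{1-C_{ij}^2}\Big(\langle Z_iZ_j\rangle_{ij}-\frac{C_{ij}}2\big(\langle Z_i^2\rangle_{ii}+\langle Z_j^2\rangle_{jj}\big)\Big).
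\end{equation}
We write $L=\sum_rL^{(r)}$, where $L^{(r)}$ is the centered contribution of sample $r$, and $\Phi=\cov(L)$.

Theorem 3.1 of \cite{sv} assumes that the law of $X$ is fixed with finite fourth moments, and that $K$ fixed subsets of variables are observed in fixed positive proportions of the samples. It states that $\sqrt n\Delta\to N(0,\Psi)$ in distribution. The matrix $n\Phi$ is their closed-form $\Psi$, evaluated at the actual sample proportions.

We measure the accuracy of the normal approximation, with centering $v$, by
\begin{equation}
\cD_k(v)=\sup_{A\Phi A^T=I_k}\ \sup_{\cB}\big|\Prob(A(\Delta-v)\in\cB)-\Prob(\N_k\in\cB)\big|.
\end{equation}
Here $A$ ranges over nonrandom $k\times|U|$ matrices, $\cB$ ranges over convex Borel subsets of $\R^k$, and $\N_k\sim N(0,I_k)$; we put $\N=\N_1$. Thus $\cD_1$ covers every weighted sum. For fixed $C$, $\cD_k$ covers the coefficients of every least squares regression of $g(\hat C_U)$ on $k$ nonrandom predictors, with any nonrandom weight matrix.

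Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The positive constant $c$ may change from line to line. It never depends on $p$, $n$, $k$, $U$, or the observation pattern.

\section{Normal approximation}\label{sec:main}

We first treat general distributions and then specialize to Gaussian and Gaussian copula data. The last two subsections concern the centering and the optimality of the bounds.

\subsection{Assumptions}

The assumptions involve two numbers, $\tau\in(0,1)$ and $\Lambda\ge1$.

\begin{assumption}[\bf A1]
$|C_{ij}|\le1-\tau$ for all $(i,j)\in U$.
\end{assumption}

\begin{assumption}[\bf A2]
For all square integrable variables $h_{ij}=h_{ij}(Z_i,Z_j)$, $(i,j)\in U$,
\begin{align}
\E\,\var\Big(\sum_{j\sim i}h_{ij}\,\Big|\,Z_i\Big)&\le\Lambda\sum_{j\sim i}\E\,\var(h_{ij}\mid Z_i)\quad\text{for each }i,\label{eq:A2a}\\
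\var\Big(\sum_Uh_{ij}\Big)&\le\Lambda^2\sum_U\var(h_{ij})+\Lambda\sum_i\var\Big(\sum_{j\sim i}\E[h_{ij}\mid Z_i]\Big).\label{eq:A2b}
\end{align}
\end{assumption}

\begin{assumption}[\bf A3]
For each ordered pair with $j\sim i$ there are a number $\eps_{ij}\in[|C_{ij}|,1]$ and, on an enlarged probability space, a copy $Z_j'$ of $Z_j$ that is independent of $Z_i$. They satisfy $\sum_{j\sim i}\eps_{ij}^2\le\Lambda$ for each $i$, and
\[
M_{ij}:=1+|Z_i|+|Z_j|+|Z_j-Z_j'|/\eps_{ij}\qquad(0/0:=0)
\]
has a finite fourth moment.
\end{assumption}

Assumption (A2) is a nonlinear analogue of a bound on $\|C\|$. Assumption (A3) measures pairwise dependence by a coupling, in the spirit of \cite{dp}. \emph{Every} distribution with finite fourth moments satisfies both with $\Lambda=p$: use the Cauchy--Schwarz inequality in (A2), and $\eps_{ij}=1$ with an independent copy in (A3). So these assumptions exclude no such distribution, and their role is to define $\Lambda$.

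\subsection{General distributions}

Let $\mu_q=\max_{j\sim i}\E M_{ij}^q$ and
\begin{equation}
\omega=\max_{j\sim i}\E\big[M_{ij}^4\min(1,M_{ij}^2/m)\big],\qquad\text{so that}\quad 1/m\le\omega\le\mu_6/m.
\end{equation}
Set $\eta^2=\Lambda^2\omega+\Lambda\vartheta$, where $\vartheta$ is any one of the following values that applies:
\begin{equation}\label{eq:theta}
\vartheta=\begin{cases}
d\,\omega&\text{always},\\
0&\text{if every $Z_j$ has the same law as $-Z_j$},\\
d/m^4&\text{if }\mu_{32}<\infty.
\end{cases}
\end{equation}

\begin{theorem}[\sc Uniform normal approximation under any observation pattern]\label{th:main}
Assume (A1)--(A3). There are a nonrandom vector $b$, a mean-zero random vector $R$, and an event $\cG$ with the following properties. The constant $c$ depends only on $\tau$ and $\mu_4$, and also on $\mu_{32}$ if the last value of $\vartheta$ is used.
\begin{enumerate}[(i).]
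\item On $\cG$, every $g(\hat C_{ij})$ with $(i,j)\in U$ is defined and $\Delta=L+b+R$. Moreover,
\begin{equation}\label{eq:covR}
|b_{ij}|\le c/n_{ij},\qquad \cov(R)\preceq c\,\eta^2D^{-1}.
\end{equation}
\item For $q\ge4$, $\Prob(\cG^c)\le c'|U|m^{-q/4}$, where $c'$ depends only on $\tau$, $q$, and $\max_i\E|Z_i|^q$. If the $Z_i$ are sub-Gaussian, then $\Prob(\cG^c)\le14|U|e^{-m/c'}$, where $c'$ depends only on $\tau$ and their largest sub-Gaussian norm.
\item For every $k\times|U|$ matrix $A$ with $A\Phi A^T=I_k$ and every convex Borel set $\cB$,
\[
\big|\Prob(A(\Delta-b)\in\cB)-\Prob(\N_k\in\cB)\big|
\le\sqrt k\Big(259\sum_r\E|AL^{(r)}|^3+c\,\eta\|AD^{-1/2}\|_F\Big)+\Prob(\cG^c).
\]
\end{enumerate}
\end{theorem}

The vector $b$, defined in Equation~\eqref{eq:bR}, is the bias of a smoothly truncated version of $g(\hat C_U)$. The essential statement is the matrix inequality in Equation~\eqref{eq:covR}, which controls the nonlinear remainder in all directions at once. With symmetric marginals and bounded $\mu_6$, we have $\eta=O(\Lambda/\sqrt m)$, whatever the dimension.

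The crude choice $\Lambda=p$ already recovers the earlier theorem and removes its condition of proportional sample sizes.

\begin{corollary}\label{co:fixed}
Fix a law of $X$ with finite fourth moments. Along any sequence of observation patterns with $m\to\infty$, we have $D^{1/2}(\Delta-L)\to0$ in probability. In particular, Theorem 3.1 of \cite{sv} holds.
\end{corollary}

\subsection{Gaussian and Gaussian copula data}

Under Gaussian dependence, $\Lambda$ is controlled by an operator norm.

\begin{lemma}\label{le:gauss}
Let $T\sim N(0,\Omega)$, where $\Omega$ is a positive definite correlation matrix with $|\Omega_{ij}|\le1-\tau$ on $U$. If $Z_i=f_i(T_i)$ with strictly increasing $f_i$, then (A2) holds with $\Lambda=2\|\Omega\|/\tau$.
\end{lemma}

Let $\lambda$ be the smallest eigenvalue of $C$, and let $\kappa=\|C\|/\lambda$.

\begin{theorem}[\sc Dimension-free Berry--Esseen bounds]\label{th:gauss}\leavevmode
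\begin{enumerate}[(i).]
\item If $X$ is Gaussian and (A1) holds, then, with $c$ depending only on $\tau$,
\begin{equation}\label{eq:gauss}
\cD_k(b)\le c\Big(\frac{k^2\kappa}{\sqrt m}+p^2e^{-m/c}\Big).
\end{equation}
\item Let $Z_i=f_i(T_i)$, where $T\sim N(0,\Omega)$ for a correlation matrix $\Omega$ and the $f_i$ are continuously differentiable. Suppose that the eigenvalues of $\Omega$ and all values of the $f_i'$ lie in $[1/K_0,K_0]$. Then, with $c$ depending only on $K_0>1$,
\begin{equation}\label{eq:copula}
\cD_k(b)\le c\Big(\frac{k^2}{\sqrt m}+\frac{k\sqrt d}{m^2}+p^2e^{-m/c}\Big).
\end{equation}
The middle term can be dropped if every $f_i$ is odd.
\end{enumerate}
\end{theorem}

The exponential terms are negligible when $\log p\le m/(4c)$. Neither $C$ nor the weights need to be sparse, and every sample may have its own observed subset.

\subsection{Centering}

Each entry of $b$ is negligible on its own, but the entries can accumulate in a weighted sum. For Gaussian data we determine exactly when this happens. With $x=n_{ij}/n_{ii}$ and $y=n_{ij}/n_{jj}$, define
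\begin{equation}\label{eq:beta}
\beta_{ij}(\rho)=\frac{\rho}{n_{ij}(1-\rho^2)^2}\Big[(1+\rho^2)\Big(1-\frac34(x+y)\Big)+xy\Big(1-\frac{\rho^2}2+\frac{\rho^4}2\Big)\Big].
\end{equation}
For complete data this reduces to the classical bias $\rho/(2n)$ \cite{fisher,hotelling}.

\begin{theorem}[\sc Bias criterion and correction]\label{th:bias}
Let $X$ be Gaussian and assume (A1). The constants below depend only on $\tau$.
\begin{enumerate}[(i).]
\item We have $|b_{ij}-\beta_{ij}(C_{ij})|\le c|C_{ij}|/n_{ij}^2$ and $|C_{ij}|/c\le n_{ij}|\beta_{ij}(C_{ij})|\le c|C_{ij}|$.
\item Along any sequence of models with bounded $\kappa$ and $\log p=o(m)$,
\begin{equation}
\cD_1(0)\to0\quad\Longleftrightarrow\quad\sum_U C_{ij}^2/n_{ij}\to0.
\end{equation}
Moreover, $\cD_1(0)\to1$ if and only if this sum tends to infinity.
\item Let $\hat b_{ij}=\beta_{ij}(\hat C_{ij})$, or zero if this is undefined. Then
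\[
\cD_k(\hat b)\le c\Big(\frac{k^2\kappa}{\sqrt m}+p^2e^{-m/c}+\frac1\lambda\Big(\sum_U\frac{C_{ij}^2}{n_{ij}^3}\Big)^{1/2}\Big).
\]
\end{enumerate}
\end{theorem}

For example, take complete data, all pairs, and $C_{ij}=\rho^{|i-j|}$ with fixed $\rho\ne0$. In the range $\log p=o(n)$, the uncorrected approximation is uniformly valid exactly when $p=o(n)$. The corrected one is valid for $p=o(m^3)$ under any pattern and any $C$ with bounded $\kappa$, because $\sum_UC_{ij}^2\le p\|C\|$.

\subsection{Optimality}

Each of the three kinds of error term in Theorem~\ref{th:gauss} reflects a real obstruction. In the next theorem, $U$ consists of all pairs.

\begin{theorem}[\sc Lower bounds]\label{th:lower}
There are positive absolute constants $c_0,c_1,\kappa_0,m_0$ such that the following hold.
\begin{enumerate}[(i).]
\item For all $\bar\kappa\ge\kappa_0$ and $m\ge m_0$, there are a Gaussian model with $m$ complete samples, $p\le\sqrt m$, $\tau=1/2$, and $\kappa\le\bar\kappa$, and a vector $a$, such that the Kolmogorov distance from $a^T\Delta$ to every normal distribution is at least $c_0\min(1,\bar\kappa/\sqrt m)$.
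\item Let the data be complete. Let the $Z_i$ be independent copies of a fixed variable $f(\N)$ with nonzero third moment, where $f$ is as in Theorem~\ref{th:gauss}(ii). If $p/m^4\to\infty$ and $\log p=o(m)$, then $\inf_v\cD_1(v)\to1$, where $v$ ranges over nonrandom vectors.
\item For even $m$ and $C=I$, there is a Gaussian model with three data sets in which, if $\log p\ge c_1m$, some $\hat C_{ij}$ exceeds 1 with probability tending to one as $m\to\infty$.
\end{enumerate}
\end{theorem}

By part (i), no other choice of mean or variance improves the worst-case rate in Equation~\eqref{eq:gauss} for $k=1$. Part (ii) and Equation~\eqref{eq:copula} identify $m^4$ as the critical dimension for skewed data. Part (iii) shows that beyond the exponential range the Fisher transformation need not be defined.

\section{Discussion and conclusion}\label{sec:disc}

The covariance formula of Steneman and Vinci, derived for fixed $p$, describes every linear summary of the Fisher-transformed correlations in much higher dimensions. For Gaussian data, the limits of the approximation are set by the condition number and by the accumulated bias. For skewed data the dimension itself matters, but only from the order $m^4$ on.

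Several questions remain. We do not claim that the factor $k^2$, or the 32 moments in Equation~\eqref{eq:theta}, are optimal. Our explicit bias correction is limited to Gaussian data. Finally, we have not studied the estimation of $\Phi$ in high dimensions, so regressions whose weights are estimated from the same data are not covered.

\appendix
\section{Auxiliary results}\label{app:aux}

\subsection{Results from the literature}

Besides standard moment inequalities and limit theorems, we use the following facts.
\begin{enumerate}[(R1)]
\item \cite[Theorem 2.1]{sz} Let $\xi_r\in\R^k$ be a mean-zero function of the $r$-th of $n$ independent samples, and let $W=\sum_r\xi_r$ have covariance $I_k$. Let $H\in\R^k$ be a function of all samples, and $H^{(r)}$ a function of the samples other than the $r$-th. For convex $\cB$,
\[
|\Prob(W+H\in\cB)-\Prob(\N_k\in\cB)|\le259\sqrt k\sum_r\E|\xi_r|^3+2\E\big[|W||H|\big]+2\sum_r\E\big[|\xi_r||H-H^{(r)}|\big].
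\]
\item If $T$ is Gaussian with correlation matrix $\Omega$, then $\var(\sum_jh_j(T_j))\le\|\Omega\|\sum_j\var(h_j(T_j))$ \cite[Corollary 1]{gz}. The correlation of $h_i(T_i)$ and $h_j(T_j)$ is at most $|\Omega_{ij}|$ in absolute value \cite{lancaster}.
\item \cite{pisier} If $T\sim N(0,\Omega)$ and $F$ is continuously differentiable, then $\E|F(T)-\E F(T)|^4\le c\|\Omega\|^2\E|\nabla F(T)|^4$.
\item \cite{rogozin} If a distribution gives mass at most $1/2$ to every interval of length $\ell$, its $p$-fold convolution gives mass at most $c(1+x/\ell)/\sqrt p$ to every interval of length $x$.
\end{enumerate}

\subsection{A variance inequality for functions of pairs}

Let $Y_i=(Z_i^{(1)},\dots,Z_i^{(n)})$, including the unobserved values. Let $\E_r$ integrate out sample $r$, and put
\[
\cE(F)=\sum_r\E(F-\E_rF)^2.
\]
Then $\cE^{1/2}$ is a seminorm, and $\var(F)\le\cE(F)$ by the Efron--Stein inequality \cite{es}. Also, $\E(F-\E_rF)^2\le\E(F-F_r)^2$ for any $F_r$ that does not involve sample $r$. By independence of the samples, $\E_r$ commutes with $\E[\,\cdot\mid Y_i]$, so $\cE(\E[F\mid Y_i])\le\cE(F)$.

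\begin{lemma}\label{le:tensor}
Under (A2), all square integrable variables $F_{ij}=F_{ij}(Y_i,Y_j)$ satisfy
\[
\cE\Big(\sum_UF_{ij}\Big)\le3\Lambda^2\sum_U\cE(F_{ij})+\Lambda\sum_i\cE\Big(\sum_{j\sim i}\E[F_{ij}\mid Y_i]\Big).
\]
\end{lemma}

\begin{proof}[\sc Proof]
We first show that, for each $i$,
\begin{equation}\label{eq:cond}
\E\,\var\Big(\sum_{j\sim i}F_{ij}\,\Big|\,Y_i\Big)\le\Lambda\sum_{j\sim i}\E\,\var(F_{ij}\mid Y_i).
\end{equation}
Let $\mathcal F_r=\sigma(Y_i,Z^{(1)},\dots,Z^{(r)})$ and $J_{jr}=\E[F_{ij}\mid\mathcal F_r]-\E[F_{ij}\mid\mathcal F_{r-1}]$. With the other samples held fixed, $J_{jr}$ is a function of $(Z_i^{(r)},Z_j^{(r)})$ with mean zero given $Z_i^{(r)}$. Equation~\eqref{eq:A2a} gives $\E(\sum_jJ_{jr})^2\le\Lambda\sum_j\E J_{jr}^2$. Summing over $r$ proves Equation~\eqref{eq:cond}, since martingale increments are orthogonal.

Now fix $r$ and let $H_{ij}=F_{ij}-\E_rF_{ij}$. Let $P_i$ denote conditional expectation given $Z_i^{(r)}$ and all samples other than the $r$-th. Applying Equation~\eqref{eq:A2b} to sample $r$, with the others held fixed, yields
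\[
\E\Big(\sum_UH_{ij}\Big)^2\le\Lambda^2\sum_U\E H_{ij}^2+\Lambda\sum_i\E\Big(\sum_{j\sim i}P_iH_{ij}\Big)^2.
\]
Each $P_iH_{ij}$ is a function of $(Y_i,Y_j)$ with second moment at most $\E H_{ij}^2$. Its conditional mean given $Y_i$ is $(1-\E_r)\E[F_{ij}\mid Y_i]$. Hence Equation~\eqref{eq:cond} gives
\[
\E\Big(\sum_{j\sim i}P_iH_{ij}\Big)^2\le\Lambda\sum_{j\sim i}\E H_{ij}^2+\E\Big((1-\E_r)\sum_{j\sim i}\E[F_{ij}\mid Y_i]\Big)^2.
\]
Sum over $i$, noting that each pair occurs twice, and then over $r$.
\end{proof}

\subsection{The remainder of a single correlation}

For $j\sim i$, define
\[
S^{ij}=\big(\langle Z_iZ_j\rangle_{ij},\langle Z_i^2\rangle_{ii},\langle Z_j^2\rangle_{jj},\langle Z_i\rangle_{ii},\langle Z_j\rangle_{jj},\langle Z_i\rangle_{ij},\langle Z_j\rangle_{ij}\big).
\]
Its mean is $s(C_{ij})$, where $s(\rho)=(\rho,1,1,0,0,0,0)$. Put $\delta^{ij}=S^{ij}-s(C_{ij})$. We have $\hat C_{ij}=\varrho(S^{ij})$, where
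\[
\varrho(x)=\frac{\nu(x)}{\sqrt{(x_2-x_4^2)(x_3-x_5^2)}},\qquad\nu(x)=x_1-x_4x_7-x_5x_6+x_4x_5.
\]

The segment $\{s(\rho):|\rho|\le1-\tau\}$ lies in the open set where $x_2>x_4^2$, $x_3>x_5^2$, and $|\varrho(x)|<1$. Choose a smooth $\chi$ with compact support in this set, equal to one within distance $\delta_0=\delta_0(\tau)>0$ of the segment. Exchanging the two variables, or changing the sign of one, acts on $\R^7$ by a signed permutation that preserves the segment and the open set. By averaging, we take $\chi$ invariant under these maps.

The function $\Gamma=\chi\cdot(g\circ\varrho)$, extended by zero, has bounded derivatives of each order. It is invariant under the exchange and odd under either sign change. Define
\begin{equation}\label{eq:bR}
\begin{gathered}
G(\rho,x)=\Gamma(s(\rho)+x)-\Gamma(s(\rho))-\nabla\Gamma(s(\rho))^Tx,\\
b_{ij}=\E G(C_{ij},\delta^{ij}),\qquad R_{ij}=G(C_{ij},\delta^{ij})-b_{ij},\qquad\cG=\Big\{\max_U|\delta^{ij}|\le\delta_0\Big\}.
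\end{gathered}
\end{equation}
With $\nabla$ acting on $x$, Taylor's theorem gives, for all $x$,
\begin{equation}\label{eq:G}
|G|\le c|x|^2,\quad|\nabla G|\le c\min(1,|x|),\quad\|\nabla^2G\|\le c,\quad|\partial_\rho G|+|\partial_\rho\nabla G|\le c|x|.
\end{equation}

Fix a pair and drop the superscript $ij$. Write $\delta=\sum_r\zeta_r$, where $\zeta_r$ is the centered contribution of sample $r$. Attach the variable $Z_j'$ of (A3) to each sample, independently across samples, and let $M_r$ be the value of $M_{ij}$ in sample $r$. Put
\[
w_r=\frac{\one\{r\in\cN_{ij}\}}{n_{ij}}+\frac{\one\{r\in\cN_{ii}\}}{n_{ii}}+\frac{\one\{r\in\cN_{jj}\}}{n_{jj}},\qquad t_r=w_rM_r^2.
\]
Then $\sum_rw_r=3$, $w_r\le3/n_{ij}$, and $|\zeta_r|\le ct_r$. For $q\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\E|\delta|^q+\E|\delta-\zeta_r|^q\le c_q\,n_{ij}^{-q/2}\max_l\E|Z_l|^{2q}.
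\end{equation}

\begin{lemma}\label{le:pair}
Under (A1) and (A3), with $c$ as in Theorem~\ref{th:main},
\[
\cE(R_{ij})\le\frac{c\,\omega}{n_{ij}},\qquad\cE(\E[R_{ij}\mid Y_i])\le\frac{c}{n_{ij}}\Big(\eps_{ij}^2\,\omega+\frac\vartheta d\Big).
\]
\end{lemma}

\begin{proof}[\sc Proof]
Write $\rho=C_{ij}$ and $\eps=\eps_{ij}$. If $y_r\ge0$ is independent of sample $r$ and $\E y_r^2\le c/n_{ij}$, then
\begin{equation}\label{eq:basic}
\sum_r\E\big[t_r^2(y_r+\min(1,t_r))^2\big]\le c\sum_rw_r^2\,(n_{ij}^{-1}+\omega)\le c\,\omega/n_{ij}.
\end{equation}
By Equation~\eqref{eq:G}, $|G(\rho,\delta)-G(\rho,\delta-\zeta_r)|\le ct_r(|\delta-\zeta_r|+\min(1,t_r))$. This proves the first bound.

\emph{Reduction to an independent pair.} Let $\delta'=\sum_r\zeta_r'$ be the analogue of $\delta$ for $(Z_i,Z_j')$, centered at $s(0)$. Since $|Z_j-Z_j'|\le\eps M_{ij}$, $|Z_j'|\le M_{ij}$, and $|\rho|\le\eps$, we have $|\zeta_r'|\le ct_r$ and $|\zeta_r-\zeta_r'|\le c\eps t_r$. Put $\Upsilon(x,x')=G(\rho,x)-G(0,x')$. We claim that
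\begin{equation}\label{eq:ups}
\cE(\Upsilon(\delta,\delta'))\le c\,\eps^2\omega/n_{ij}.
\end{equation}
This is trivial for $\eps=0$, so let $\eps>0$. Equation~\eqref{eq:G} implies
\begin{equation}\label{eq:lip}
|\Upsilon(x,x')|+|\nabla G(\rho,x)-\nabla G(0,x')|\le c(\eps|x|+|x-x'|).
\end{equation}
For $u\in[0,1]$, let $x_u=\delta-(1-u)\zeta_r$ and $x_u'=\delta'-(1-u)\zeta_r'$. The variable $y_r=|x_0|+|x_0-x_0'|/\eps$ is independent of sample $r$, and $\E y_r^2\le c/n_{ij}$. By Equations~\eqref{eq:G} and \eqref{eq:lip}, $|\Upsilon(x_u,x_u')|\le c\eps(y_r+t_r)$ and
\[
\Big|\frac{d}{du}\Upsilon(x_u,x_u')\Big|\le|\nabla G(\rho,x_u)-\nabla G(0,x_u')||\zeta_r|+|\nabla G(0,x_u')||\zeta_r-\zeta_r'|\le c\eps t_r(y_r+t_r).
\]
Taking the better of these two bounds,
\[
|\Upsilon(x_1,x_1')-\Upsilon(x_0,x_0')|\le c\eps\min(1,t_r)(y_r+t_r)\le c\eps t_r(y_r+\min(1,t_r)).
\]
Equation~\eqref{eq:basic} now proves Equation~\eqref{eq:ups}.

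Conditioning on $Y_i$ does not increase $\cE$. It therefore remains to show that $\psi=\E[G(0,\delta')\mid Y_i]$ satisfies $\cE(\psi)\le c\vartheta/(d\,n_{ij})$. For $\vartheta=d\omega$, this follows from the first bound applied to $(Z_i,Z_j')$. If $Z_j'$ is symmetric, then $\psi=0$, because $G(0,\delta')$ is an odd function of the samples of $Z_j'$, which are independent of $Y_i$.

\emph{Skewed marginals.} Assume $\mu_{32}<\infty$. We prove $\cE(\psi)\le cn_{ij}^{-5}$, and drop the primes. Let $\phi(x,y)$ be the Taylor polynomial of degree three of $(1+x-y^2)^{-1/2}$ at the origin, and set
\[
P(x)=\nu(x)\phi(x_2,x_4)\phi(x_3,x_5)+\tfrac13\nu(x)^3\big(1-\tfrac32(x_2+x_3)\big)-x_1.
\]
Since $g(z)=z+z^3/3+O(z^5)$, the function $G(0,x)-P(x)$ is $O(|x|^5)$ at the origin. As $P$ has degree at most eight, the gradient of this function is everywhere bounded by $c(|x|^4+|x|^7)$. Removing $\zeta_r$ from $\delta$ thus changes it by at most $ct_r(y_r^4+y_r^7+t_r^4+t_r^7)$, where now $y_r=|\delta-\zeta_r|$. By Equation~\eqref{eq:MZ},
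\[
\cE(G(0,\delta)-P(\delta))\le cn_{ij}^{-5}.
\]

We compute $\E[P(\delta)\mid Y_i]$ by exchangeability, as in Pitman's calculation of permutation moments \cite{pitman}. For $r\in\cN_{jj}$, put
\[
v_r=Z_j^{(r)}-\delta_5,\qquad u_r=\one\{r\in\cN_{ij}\}(Z_i^{(r)}-\delta_4)-\bar u,\qquad\bar u=\frac{n_{ij}}{n_{jj}}(\delta_6-\delta_4).
\]
Then $\sum u_r=\sum v_r=0$ and $\nu(\delta)=n_{ij}^{-1}\sum u_rv_r$. Let $h$ be one of $1$, $\delta_3$, $\phi(\delta_3,\delta_5)$. Each is a symmetric function of $(Z_j^{(r)})_{r\in\cN_{jj}}$. So $\E[v_rh]$ does not depend on $r$, and $\E[v_rv_sv_th]$ takes a value $e_1$, $e_2$, or $e_3$ according to the number of distinct indices. From $\sum u_r=0$ we get $\sum_{r\ne s}u_r^2u_s=-\sum u_r^3$ and $\sum_{r,s,t\text{ distinct}}u_ru_su_t=2\sum u_r^3$. Hence
\begin{equation}\label{eq:perm}
\E[\nu(\delta)h\mid Y_i]=0,\qquad\E[\nu(\delta)^3h\mid Y_i]=n_{ij}^{-3}(e_1-3e_2+2e_3)\sum u_r^3,
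\end{equation}
where $e_l=0$ if $l>n_{jj}$. Also $\E[\delta_1\mid Y_i]=0$. Consequently, for constants with $|k_0|+|k_1|\le c$,
\[
n_{ij}^2\,\E[P(\delta)\mid Y_i]=(k_0+k_1\delta_2)\Big(\big\langle(Z_i-\delta_4-\bar u)^3\big\rangle_{ij}-\Big(\frac{n_{jj}}{n_{ij}}-1\Big)\bar u^3\Big).
\]
The right side is a polynomial of degree at most four in averages of $Z_i,Z_i^2,Z_i^3$ over $\cN_{ij}$ and $\cN_{ii}$. Its coefficients are bounded, because $\bar u$ contains the factor $n_{ij}/n_{jj}$. Removing the $r$-th terms of these averages changes it by at most $cw_rM_r^3(\sum_sw_sM_s^3)^3$. By H\"older's inequality this has $L^2$ norm at most $cw_r$. Thus $\cE(\E[P(\delta)\mid Y_i])\le cn_{ij}^{-4}\sum_rw_r^2\le cn_{ij}^{-5}$.
\end{proof}

\section{Proofs}\label{app:proofs}

We write $\|a\|_*^2=a^TD^{-1}a=\sum_Ua_{ij}^2/n_{ij}$.

\begin{proof}[\sc Proof of Theorem~\ref{th:main}]
Take $b$, $R$, and $\cG$ from Equation~\eqref{eq:bR}.

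(i). Differentiation gives $\nabla\Gamma(s(C_{ij}))^T\delta^{ij}=L_{ij}$, so $\Delta=L+b+R$ on $\cG$. Equations~\eqref{eq:G} and \eqref{eq:MZ} give $|b_{ij}|\le c/n_{ij}$. By Lemma~\ref{le:pair}, the triangle inequality for $\cE^{1/2}$, and the Cauchy--Schwarz inequality,
\[
\cE\Big(\sum_{j\sim i}a_{ij}\E[R_{ij}\mid Y_i]\Big)\le c\sum_{j\sim i}\frac{a_{ij}^2}{n_{ij}}\sum_{j\sim i}\Big(\eps_{ij}^2\omega+\frac\vartheta d\Big)\le c(\Lambda\omega+\vartheta)\sum_{j\sim i}\frac{a_{ij}^2}{n_{ij}}.
\]
Lemma~\ref{le:tensor} with $F_{ij}=a_{ij}R_{ij}$ and the first bound of Lemma~\ref{le:pair} now give
\begin{equation}\label{eq:key}
\var(a^TR)\le\cE(a^TR)\le c\,\eta^2\|a\|_*^2\qquad\text{for all }a.
\end{equation}

(ii). Take a union bound over the $7|U|$ coordinates of the $\delta^{ij}$. For the first claim use Markov's inequality and Equation~\eqref{eq:MZ} with exponent $q/2$. For the second use Bernstein's inequality, since each coordinate is a centered average of at least $m$ independent sub-exponential variables.

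(iii). Apply (R1) with $\xi_r=AL^{(r)}$, $H=AR$, and $H^{(r)}=\E_rH$. We have $\E|W|^2=\sum_r\E|\xi_r|^2=k$. Summing Equation~\eqref{eq:key} over the rows of $A$ gives
\[
\E|H|^2\le\sum_r\E|H-H^{(r)}|^2\le c\,\eta^2\|AD^{-1/2}\|_F^2.
\]
The Cauchy--Schwarz inequality bounds the last two terms of (R1) as required. Finally, $A(\Delta-b)=W+H$ on $\cG$.
\end{proof}

\begin{proof}[\sc Proof of Corollary~\ref{co:fixed}]
Assumption (A1) holds because $C$ is fixed and positive definite. Take $\Lambda=p$, $\eps_{ij}=1$, and $\vartheta=d\omega$. Dominated convergence gives $\omega\to0$, so $\eta\to0$. Parts (i) and (ii) of Theorem~\ref{th:main}, with $q=4$, give the first claim. In the setting of \cite{sv}, $n/m$ is bounded, so $\sqrt n(\Delta-L)\to0$ in probability. The central limit theorem, applied to each of the $K$ independent data sets, gives $\sqrt nL\to N(0,\Psi)$.
\end{proof}

\begin{proof}[\sc Proof of Lemma~\ref{le:gauss}]
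We may take $Z=T$. Given $T_i$, the vector $(T_j)_{j\sim i}$ is Gaussian, with covariance at most $\|\Omega\|I$ and variances $1-\Omega_{ij}^2\ge\tau$. Its correlation matrix has norm at most $\|\Omega\|/\tau$. So (R2) gives Equation~\eqref{eq:A2a} with constant $\|\Omega\|/\tau$.

For Equation~\eqref{eq:A2b}, decompose each $h_{ij}$ into Wiener chaoses. Projection on the $q$-th chaos maps functions of $(T_i,T_j)$ to polynomials in $(T_i,T_j)$, and commutes with conditioning on $T_i$. Both sides of Equation~\eqref{eq:A2b} are therefore additive over $q\ge1$, and we may assume that all $h_{ij}$ lie in one chaos $q$.

Every $H$ in that chaos satisfies $q\E H^2=\E[\nabla H^T\Omega\nabla H]$, by Gaussian integration by parts. Applying this identity, and then the first paragraph to the derivatives, gives
\begin{align*}
q\,\E\Big(\sum_Uh_{ij}\Big)^2&\le\|\Omega\|\sum_i\E\Big(\sum_{j\sim i}\partial_ih_{ij}\Big)^2\\
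&\le\frac{\|\Omega\|^2}\tau\sum_i\sum_{j\sim i}\E(\partial_ih_{ij})^2+\|\Omega\|\sum_i\E\Big(\sum_{j\sim i}\E[\partial_ih_{ij}\mid T_i]\Big)^2.
\end{align*}
Let $u_i(T_i)=\sum_{j\sim i}\E[h_{ij}\mid T_i]$. Since $T_j-\Omega_{ij}T_i$ is independent of $T_i$,
\[
u_i'(T_i)=\sum_{j\sim i}\E[\partial_ih_{ij}+\Omega_{ij}\partial_jh_{ij}\mid T_i].
\]
Also $\E(u_i')^2=q\E u_i^2$ and $\sum_j\Omega_{ij}^2=(\Omega^2)_{ii}\le\|\Omega\|$. Hence
\[
\E\Big(\sum_{j\sim i}\E[\partial_ih_{ij}\mid T_i]\Big)^2\le2q\,\E u_i^2+2\|\Omega\|\sum_{j\sim i}\E(\partial_jh_{ij})^2.
\]
The correlation matrix of $(T_i,T_j)$ has eigenvalues at least $\tau$, so $\E(\partial_ih_{ij})^2+\E(\partial_jh_{ij})^2\le q\E h_{ij}^2/\tau$. Combining these bounds and dividing by $q$,
\[
\E\Big(\sum_Uh_{ij}\Big)^2\le\frac{3\|\Omega\|^2}{\tau^2}\sum_U\E h_{ij}^2+2\|\Omega\|\sum_i\E u_i^2.\qedhere
\]
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{th:gauss}]
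In part (i), put $T=Z$, $\Omega=C$, and $f_i(t)=t$. In part (ii), put $\tau=1/K_0$. In both cases $|C_{ij}|\le|\Omega_{ij}|\le1-\tau$ on $U$, by (R2). Take
\[
\eps_{ij}=|\Omega_{ij}|,\qquad Z_j'=f_j\Big((T_j-\Omega_{ij}T_i)\big/\sqrt{1-\Omega_{ij}^2}\Big).
\]
Then $M_{ij}\le c(1+|T_i|+|T_j|)$ and $\sum_j\eps_{ij}^2\le\|\Omega\|$. By Lemma~\ref{le:gauss}, (A1)--(A3) hold with $\Lambda=2\|\Omega\|/\tau$. Thus $\eta\le c\|C\|/\sqrt m$ in part (i). In part (ii), $\eta\le c(m^{-1/2}+\sqrt d/m^2)$, without the second term if the $f_i$ are odd. In both parts, $\Prob(\cG^c)\le cp^2e^{-m/c}$.

Fix $a$ and put $\tilde a_{ij}=a_{ij}/(1-C_{ij}^2)$. By Equation~\eqref{eq:L}, $a^TL^{(r)}$ is the centered version of $Z^{(r)T}B_rZ^{(r)}$. Here $B_r$ is symmetric, with entries
\[
(B_r)_{ij}=\frac{\one\{r\in\cN_{ij}\}}{2n_{ij}}\tilde a_{ij}\quad(j\sim i),\qquad(B_r)_{ii}=-\frac{\one\{r\in\cN_{ii}\}}{2n_{ii}}\sum_{j\sim i}\tilde a_{ij}C_{ij},
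\]
and zeros elsewhere. Each nonzero entry is repeated in at least $m$ of these matrices. Using also $n_{ii}\ge n_{ij}$ and $\sum_jC_{ij}^2\le\|\Omega\|$, we obtain
\begin{equation}\label{eq:B}
\max_r\|B_r\|_F^2\le\frac1m\sum_r\|B_r\|_F^2,\qquad\frac12\|a\|_*^2\le\sum_r\sum_{i\ne j}(B_r)_{ij}^2\le\sum_r\|B_r\|_F^2\le c\|\Omega\|\|a\|_*^2.
\end{equation}

(i). The variance $\sigma_r^2=2\|C^{1/2}B_rC^{1/2}\|_F^2$ of $a^TL^{(r)}$ lies between $2\lambda^2\|B_r\|_F^2$ and $2\|C\|^2\|B_r\|_F^2$. Hence
\begin{equation}\label{eq:Phi}
\lambda^2D^{-1}\preceq\Phi\preceq c\|C\|^3D^{-1}.
\end{equation}
If $a^T\Phi a=1$, Equation~\eqref{eq:B} gives $\max_r\sigma_r\le\kappa/\sqrt m$. A centered Gaussian quadratic form has kurtosis at most 15, so $\sum_r\E|a^TL^{(r)}|^3\le c\sum_r\sigma_r^3\le c\kappa/\sqrt m$. Now let $A\Phi A^T=I_k$. Since $|x|^3\le\sqrt k\sum_l|x_l|^3$ on $\R^k$,
\[
\sum_r\E|AL^{(r)}|^3\le ck^{3/2}\kappa/\sqrt m,\qquad\|AD^{-1/2}\|_F\le\sqrt k/\lambda.
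\]
Theorem~\ref{th:main}(iii) gives Equation~\eqref{eq:gauss}.

(ii). Write $T=T^0+K_0^{-1/2}\N_p$ with $T^0\sim N(0,\Omega-I/K_0)$ independent of $\N_p$. Given $T^0$, the $Z_i$ are independent, with variances at least $K_0^{-3}$. Products of two distinct conditionally centered coordinates are then orthogonal to each other and to all functions of a single coordinate. So $\var(Z^TBZ)\ge4K_0^{-6}\sum_{i<j}B_{ij}^2$ for symmetric $B$, and Equation~\eqref{eq:B} gives $\Phi\succeq K_0^{-6}D^{-1}$.

By (R3), $\E(v^TZ)^4\le c|v|^4$ for all $v$. Minkowski's inequality then gives $\E|BZ|^4\le c\|B\|_F^4$. A second application of (R3) gives $\E|a^TL^{(r)}|^4\le c\|B_r\|_F^4$. If $a^T\Phi a=1$, then $\|a\|_*\le c$, and Equation~\eqref{eq:B} yields $\sum_r\E|a^TL^{(r)}|^3\le c/\sqrt m$. We conclude as in part (i).
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{th:bias}]
(i). For $|\rho|\le1-\tau$, realize the pair as $Z_j=\rho Z_i+\sqrt{1-\rho^2}Z'$, with $Z'$ an independent standard normal variable. This defines $\delta(\rho)=\sum_r\zeta_r(\rho)$ and $b(\rho)=\E G(\rho,\delta(\rho))$. By symmetry, $b(0)=0$. Write $G=G_2+G_3+G_4$, where $G_2$ and $G_3$ are the quadratic and cubic Taylor terms in $x$.

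The linear and quadratic Taylor terms of $\varrho(s(\rho)+\delta)$ are
\begin{align*}
\varrho_1&=\delta_1-\tfrac\rho2(\delta_2+\delta_3),\\
\varrho_2&=\delta_4\delta_5-\delta_4\delta_7-\delta_5\delta_6+\tfrac\rho2(\delta_4^2+\delta_5^2)-\tfrac12\delta_1(\delta_2+\delta_3)+\tfrac{3\rho}8(\delta_2^2+\delta_3^2)+\tfrac\rho4\delta_2\delta_3.
\end{align*}
Let $x,y$ be as in Equation~\eqref{eq:beta}. Multiplied by $n_{ij}$, the expectations of
\[
\delta_1^2,\ \ \delta_1\delta_2,\ \ \delta_2^2,\ \ \delta_2\delta_3,\ \ \delta_4^2,\ \ \delta_4\delta_5,\ \ \delta_4\delta_7
\]
are, respectively, $1+\rho^2$, $2\rho x$, $2x$, $2\rho^2xy$, $x$, $\rho xy$, and $\rho x$. The others follow by exchanging $i$ and $j$. Therefore
\[
n_{ij}\E\varrho_1^2=1+\rho^2-\tfrac32\rho^2(x+y)+\rho^4xy,\qquad n_{ij}\E\varrho_2=\rho\big(xy(1+\tfrac12\rho^2)-\tfrac34(x+y)\big).
\]
It follows that $\E G_2=\E\varrho_2/(1-\rho^2)+\rho\,\E\varrho_1^2/(1-\rho^2)^2=\beta_{ij}(\rho)$.

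Both $\zeta_r(\rho)$ and its derivative in $\rho$ are centered, with $L^q$ norms at most $c_qw_r$. So $\delta(\rho)$ and its derivative have $L^q$ norms at most $c_qn_{ij}^{-1/2}$. By independence, $\E G_3(\rho,\delta)=\sum_r\E G_3(\rho,\zeta_r)$, whose derivative in $\rho$ is bounded by $c\sum_rw_r^3\le cn_{ij}^{-2}$. Since $|\partial_\rho G_4(\rho,\delta)|\le c|\delta|^4$ and $|\nabla G_4(\rho,\delta)|\le c|\delta|^3$, the same bound holds for the derivative of $\E G_4(\rho,\delta(\rho))$. Thus $b(\rho)-\beta_{ij}(\rho)$ vanishes at zero and has derivative $O(n_{ij}^{-2})$. This proves the first claim.

The bracket in Equation~\eqref{eq:beta} is affine in each of $x,y\in[0,1]$. Its values at the corners of the square are $1+\rho^2$, $(1+\rho^2)/4$, and $(1-\rho^2)^2/2$. It therefore lies in $[\tau^2/4,2]$, which proves the second claim.

(ii). The largest difference between $\Prob(\N+t\in\cB)$ and $\Prob(\N\in\cB)$ over intervals is $\Prob(|\N|\le|t|/2)$. The largest value of $|a^Tb|$ subject to $a^T\Phi a=1$ is $(b^T\Phi^{-1}b)^{1/2}$. Hence
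\[
\Big|\cD_1(0)-\Prob\Big(|\N|\le\tfrac12(b^T\Phi^{-1}b)^{1/2}\Big)\Big|\le\cD_1(b).
\]
Since $1/\kappa\le\lambda\le\|C\|\le\kappa$, (A1) holds with a fixed $\tau$, and $\cD_1(b)\to0$ by Theorem~\ref{th:gauss}. By part (i) and Equation~\eqref{eq:Phi}, for large $m$ the quantity $b^T\Phi^{-1}b$ lies between two constant multiples of $\sum_UC_{ij}^2/n_{ij}$.

(iii). We may assume $\kappa\le\sqrt m$. Let $\tilde G_{ij}$ be the remainder $G(C_{ij},\delta^{ij})$ obtained when $g$ is replaced by $n_{ij}\beta_{ij}$. This function is odd, and its derivatives are bounded on compact subsets of $(-1,1)$, uniformly in the pair. The symmetric case of Lemma~\ref{le:pair} used no other properties of $g$. So Equation~\eqref{eq:key} also holds for the vector $\tilde G-\E\tilde G$. As a function of $\rho$, $\E\tilde G_{ij}$ vanishes at zero and, as in part (i), has derivative $O(1/n_{ij})$. Hence $|\E\tilde G_{ij}|\le c|C_{ij}|/n_{ij}$.

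On $\cG$ we have $\Delta-\hat b=L+R-\tilde R+v$, where
\[
\tilde R_{ij}=\beta_{ij}'(C_{ij})(1-C_{ij}^2)L_{ij}+\frac{\tilde G_{ij}-\E\tilde G_{ij}}{n_{ij}},\qquad v_{ij}=b_{ij}-\beta_{ij}(C_{ij})-\frac{\E\tilde G_{ij}}{n_{ij}}.
\]
For sums of functions of single samples, $\cE$ equals the variance. Since $|\beta_{ij}'(C_{ij})|\le c/m$, Equations~\eqref{eq:Phi} and \eqref{eq:key} give
\[
\cE(a^T\tilde R)\le c\|C\|^3m^{-2}\|a\|_*^2\le c\|C\|^2m^{-1}\|a\|_*^2.
\]
Thus $R-\tilde R$ satisfies Equation~\eqref{eq:key}, and the proof of Equation~\eqref{eq:gauss} applies to $L+R-\tilde R$. Finally, $|v_{ij}|\le c|C_{ij}|/n_{ij}^2$, and shifting $\N_k$ by $Av$ changes probabilities by at most $|Av|\le\lambda^{-1}(v^TDv)^{1/2}$.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{th:lower}]
(i). Put $n=m$. For an integer $h\ge1$ with $\theta:=h/\sqrt n\le1/6$, partition $p=4h+2$ indices into $\{1,2\}$, $I$, and $J$, with $|I|=|J|=2h$. Let
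\[
Z_i=\ell_iQ+\sqrt{1-\ell_i^2}\,e_i,
\]
where $\ell_i>0$ and $Q,e_1,\dots,e_p$ are independent standard normal variables. Take $\ell_1^2=\ell_2^2=1/2$. In each of $I$ and $J$, give $h$ indices $(\ell_i^2,\sigma_i)=(1/2,1)$ and the other $h$ indices $(\ell_i^2,\sigma_i)=(1/4,-1)$. Then (A1) holds with $\tau=1/2$, and $\lambda\ge1/2$ and $\kappa\le2p\le12h$. The nonzero weights are
\[
a_{12}=1,\qquad a_{ij}=\frac{\sigma_i\sigma_j(1-C_{ij}^2)}{h\,\ell_i\ell_j}\quad(i\in I,\ j\in J).
\]
They satisfy $\sum|a_{ij}|\le17h$. All constants in this part are absolute.

\emph{The linear term.} Since $\sum_I\sigma_i=\sum_J\sigma_j=0$,
\[
a^TL=L_{12}+\frac1h\Big\langle\sum_I\frac{\sigma_iZ_i}{\ell_i}\sum_J\frac{\sigma_jZ_j}{\ell_j}\Big\rangle,
\]
where $\langle\cdot\rangle$ is the sample average. The two inner sums are independent $N(0,4h)$ variables, independent of $(Q,Z_1,Z_2)$. Hence $W=\sqrt{n/17}\,a^TL$ has variance one. Put $x=\langle Q^2\rangle-1$, $y=\langle Q\rangle$, and $\xi=\sqrt n\,x$. The pair $(W,\xi)$ is a normalized sum of i.i.d.\ vectors whose law depends on neither $h$ nor $n$, and $\cov(W,\xi)=2/(3\sqrt{17})$.

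\emph{The remainder.} Let $W^*=\sqrt{n/17}\,a^T\Delta$. On $\cG$, $W^*=W+H$ with $H=\sqrt{n/17}\sum a_{ij}G(C_{ij},\delta^{ij})$. We have $\|H\|_{L^2}\le c\theta$ and $\Prob(\cG^c)\le cne^{-n/c}$. We claim that
\begin{equation}\label{eq:H}
\|H-\alpha-c_2\theta\xi^2\|_{L^2}\le c\,\theta h^{-1/2}
\end{equation}
for a nonrandom $\alpha=O(\theta)$ and an absolute constant $c_2>0$.

Dropping the pair $(1,2)$ from $H$ costs $O(\theta/h)$ in $L^2$. Replacing $G$ by its quadratic term $G_2$ costs $O(\theta/\sqrt n)$. Given $\mathcal Q=(Q^{(r)})_{r\le n}$, terms with disjoint index pairs are independent. There are $O(h^3)$ couples of overlapping pairs, so replacing the sum by its conditional mean given $\mathcal Q$ costs $O((n\cdot h^3\cdot h^{-2}n^{-2})^{1/2})=O(\theta h^{-1/2})$.

The conditional mean of $G_2(C_{ij},\delta^{ij})$ is $G_2(C_{ij},\E[\delta^{ij}\mid\mathcal Q])$ plus a linear function of $\cov(\delta^{ij}\mid\mathcal Q)$. The matrix $n\cov(\delta^{ij}\mid\mathcal Q)$ is affine in $(x,y)$ with bounded coefficients. These covariance terms therefore contribute a constant $\alpha=O(\theta)$, up to $O(\theta/\sqrt n)$ in $L^2$. Next,
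\[
\E[\delta^{ij}\mid\mathcal Q]=(C_{ij}x,\ \ell_i^2x,\ \ell_j^2x,\ \ell_iy,\ \ell_jy,\ \ell_iy,\ \ell_jy).
\]
Substituting into $\varrho$ shows that $\sum_{I\times J}a_{ij}G_2(C_{ij},\E[\delta^{ij}\mid\mathcal Q])$ is the quadratic Taylor term in $(x,y)$ of $\Xi(x-y^2)$, where
\[
\Xi(z)=\sum_{I\times J}a_{ij}\,g\big(C_{ij}\phi_i(z)\phi_j(z)\big),\qquad\phi_i(z)=\sqrt{\frac{1+z}{1+\ell_i^2z}}.
\]
We have $\phi_i'(0)=(1-\ell_i^2)/2$. Terms that depend on only one of $i,j$ vanish when summed against $\sigma_i\sigma_j$. So $\Xi'(0)=0$ and, with $u(s,t)=(1-s)(1-t)+st(2-s-t)^2/(1-st)$,
\[
\Xi''(0)=\frac1{2h}\sum_{I\times J}\sigma_i\sigma_j\,u(\ell_i^2,\ell_j^2)=\frac h2\Big(\frac7{12}+\frac{57}{80}-2\cdot\frac{67}{112}\Big)=\frac{167h}{3360}.
\]
The quadratic term is $\Xi''(0)x^2/2$, which proves Equation~\eqref{eq:H}.

\emph{A test function.} Fix an odd, smooth, compactly supported $\varphi$ with $\E\varphi'(\N)=0$ and $\E\varphi'''(\N)=1$. It exists because these expectations equal $\E[\N\varphi(\N)]$ and $\E[(\N^3-3\N)\varphi(\N)]$, which are linearly independent functionals of odd $\varphi$. The Berry--Esseen theorem gives $|\E\varphi(W)|+|\E\varphi'(W)|\le cn^{-1/2}=c\theta/h$. The bivariate central limit theorem and uniform integrability give
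\[
\E[\varphi'(W)\xi^2]\to\cov(W,\xi)^2\,\E\varphi'''(\N)=4/153.
\]
Expanding $\varphi(W+H)$ to first order and using Equation~\eqref{eq:H}, we obtain
\begin{equation}\label{eq:test}
\E\varphi(W^*)=\theta\big(4c_2/153+O(h^{-1/2}+\theta)+o(1)\big),
\end{equation}
where $o(1)\to0$ as $n\to\infty$, uniformly in $h$.

Suppose that $W^*$ has Kolmogorov distance $\epsilon\le\theta$ from $N(\mu,s^2)$. By Theorem~\ref{th:gauss}(i) and $|\E H|\le c\theta$, it is also within $c\theta$ of $N(0,1)$. For small $\theta$ this forces $|\mu|+|s-1|\le c\theta$. The smooth function $(\mu,s)\mapsto\E\varphi(\mu+s\N)$ and its gradient vanish at $(0,1)$. Therefore
\[
|\E\varphi(W^*)|\le c\theta^2+\epsilon\int|\varphi'|.
\]
By Equation~\eqref{eq:test}, $\epsilon\ge\theta/c$ whenever $h\ge h_0$, $\theta\le\theta_0$, and $n$ is large, for suitable absolute $h_0$ and $\theta_0\le1/6$. Choose $h=\lfloor\min(\bar\kappa/12,\theta_0\sqrt n)\rfloor$.

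(ii). Put $n=m$ and $\gamma=\E Z_1^3$, and take every $a_{ij}=1$. Then $\sigma^2:=a^T\Phi a=p(p-1)/(2n)$. On $\cG$, whose probability tends to one, $a^T\Delta=\sum_{i<j}\Gamma(S^{ij})$. This is a $U$-statistic in the i.i.d.\ vectors $Y_i$. With $\psi(Y_1)=\E[\Gamma(S^{12})\mid Y_1]$, its Hoeffding decomposition is
\[
\text{constant}+(p-1)\sum_i\psi(Y_i)+H,\qquad\E H^2\le\tbinom p2\E\Gamma(S^{12})^2\le c\sigma^2.
\]
For complete data $|\hat C_{12}|\le1$. So, almost surely, $|\hat C_{12}|\le c|\delta^{12}|$ and
\[
\big|\Gamma(S^{12})-\hat C_{12}-\hat C_{12}^3/3-\hat C_{12}^5/5\big|\le c|\delta^{12}|^7.
\]

Apply the calculation leading to Equation~\eqref{eq:perm} with $h=1$, taking for $u$ and $v$ the empirically standardized versions of $Y_1$ and $Y_2$. It gives
\[
\E[\hat C_{12}\mid Y_1]=0,\qquad\E[\hat C_{12}^3\mid Y_1]=k_n\hat\gamma/n^2,
\]
where $\hat\gamma$ is the sample skewness of $Y_1$ and $k_n=e_1-3e_2+2e_3$. From $\sum v_r=0$ we get $e_2=-e_1/(n-1)$ and $e_3=-2e_2/(n-2)$. The fourth moments of $v_1$ are bounded, since $|v_1|\le\sqrt n$ and the sample variance is below $1/2$ with exponentially small probability. Hence $e_1=\E v_1^3\to\gamma$, and $k_n\to\gamma\ne0$. Moreover,
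\[
\E\big(n^{5/2}\E[\hat C_{12}^5\mid Y_1]\big)^2=\E\big[(\sqrt n\hat C_{12})^5(\sqrt n\hat C_{13})^5\big]\to0,
\]
because $\sqrt n(\hat C_{12},\hat C_{13})\to\N_2$ in distribution with all moments bounded. Thus $n^{5/2}\psi(Y_1)=k_n\sqrt n\,\hat\gamma/3+o_P(1)$.

By the delta method, $\sqrt n(\hat\gamma-\gamma)$ has a normal limit with variance $\var(Z_1^3-\frac32\gamma Z_1^2-3Z_1)$. This is positive because $Z_1$ has a density. So there is $\ell>0$ such that, for large $n$, $\psi(Y_1)$ lies in any given interval of length $\ell n^{-5/2}$ with probability at most $1/2$. By (R4) and Chebyshev's inequality, for fixed $x,y>0$,
\[
\sup_t\Prob(|a^T\Delta-t|\le x\sigma)\le\Prob(\cG^c)+\frac c{y^2}+\frac{c\,(1+(x+y)n^2/\ell)}{\sqrt p}.
\]
Let $n\to\infty$ and then $y\to\infty$. The left side tends to zero, so $\liminf\inf_v\cD_1(v)\ge\Prob(|\N|\le x)$. Now let $x\to\infty$.

(iii). Use three data sets of size $m$, which observe all variables, the odd-indexed variables, and the even-indexed variables. For a pair $(i,j)=(2l-1,2l)$, consider the following event. In sample $r$ of the first data set, both $Z_i$ and $Z_j$ are within $0.01$ of $(-1)^r$ for every $r$, and all their other observed values are within $0.01$ of zero. On this event both sample means are at most $0.01$ in absolute value, so
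\[
\hat C_{ij}\ge\frac{0.98^2}{(1.02^2+0.02^2)/2}>1.
\]
These $\lfloor p/2\rfloor$ events are independent, and each has probability at least $e^{-cm}$. Take $c_1=2c$.
\end{proof}

\end{document}
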